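# The Existence Threshold For Maximum Likelihood In Logistic Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic low-rank models are a standard description of binary data such as clicks, votes and test responses. Their maximum likelihood estimate (MLE) can fail to exist, a difficulty that the theory of one-bit matrix completion avoids by constraining or penalizing the parameters. How many entries must be observed for the unconstrained MLE to exist has remained unknown. We determine this threshold for fixed rank, bounded and well-spread factors, and uniform sampling. For an $n\times n$ matrix whose rows and columns have Bayes error $\bar e$, it is $(\log n)/\bar e+\Theta(\sqrt{\log n})$ observations per row, and we give the corresponding formula for heterogeneous and rectangular matrices. The second-order term shows that separation, which decides existence in logistic regression, is not the right criterion here. There is a window in which every row and column has a finite estimate given the true factors, yet the joint MLE does not exist.

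## 1. Introduction

| Property | Threshold (observations per row) |
|---|---|
| Every row and column is observed | $\log n+O(1)$ |
| No row or column is separable by the true factors | $(\log n)/\bar e+O(\log\log n)$ |
| The MLE exists | $(\log n)/\bar e+\Theta(\sqrt{\log n})$ |

*Table 1: Thresholds for an $n\times n$ matrix whose rows and columns have Bayes error $\bar e$. The first is classical. The other two are stated in Section 4.*

In *logistic low-rank matrix completion*, we see some entries of a binary matrix whose log-odds have rank $r$, and we wish to estimate the log-odds. The model is also known as one-bit matrix completion (Davenport et al., 2014) and logistic PCA (Collins et al., 2001; de Leeuw, 2006). Versions of it are used in recommendation, educational testing and the evaluation of language models (Chen, Li and Zhang, 2019; Huang and Gu, 2026).

The obvious estimator maximizes the likelihood over all matrices of rank at most $r$. This maximum need not be attained, since the likelihood may keep increasing while the parameters diverge. For this reason Collins et al. (2001) add a regularizer, and Chen, Li and Zhang (2019) bound the norm of every factor.

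In logistic *regression* the same difficulty is well understood. The MLE exists exactly when no hyperplane separates the labels (Albert and Anderson, 1984), and for Gaussian covariates this event has a known phase transition (Candès and Sur, 2020). To our knowledge, no such threshold has been established for the low-rank model. There the covariates are themselves unknown, and the objective is not convex.

**Beyond Separation:** A natural guess is that the MLE exists once each row and each column, viewed as a logistic regression on the true factors, is non-separable. We show that this guess gives the correct leading term but is false. The MLE appears only after $\Theta(\sqrt{\log n})$ further observations per row, as Table 1 summarizes. Before that point, a row with a few surprising labels can move the affected columns slightly and then diverge. After it, the MLE exists and has mean squared error of minimax order. The proof combines a leave-one-out construction with a reduction of the global problem to small problems, each involving one row or column and its neighbors.

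**Related Work:** Three lines of research are relevant. The first is *estimation in logistic low-rank models*. Error bounds are known under entrywise bounds combined with nuclear-norm, max-norm or rank restrictions (Davenport et al., 2014; Cai and Zhou, 2013; Bhaskar and Javanmard, 2015; Klopp et al., 2015), and under bounds on the factors (Chen, Li and Zhang, 2019; Wang, 2022). Huang and Gu (2026) analyze warm-started gradient descent without an incoherence penalty, using polylogarithmically many observations per row. Their guarantees concern the iterates and not the global optimum.

The second is *existence of the MLE in convex models*. Besides the work on regression above, there are existence and consistency results for the additive Rasch model (Haberman, 1977; Chen et al., 2023; Peng et al., 2025). In such models every stationary point is a global optimum.

The third is *leave-one-out analysis* (Ma et al., 2020; Chen et al., 2020). From Chen et al. (2020) we take the plan of building a well-behaved near-solution first and then relating the estimator to it. We also use the counting of low-rank sign patterns of Srebro et al. (2004), and we set aside atypical vertices of a sparse random graph as in Alon and Kahale (1997).

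**Notation:** We write $|x|$ for the Euclidean norm in $\mathbb R^r$, and $t_-=\max(-t,0)$. For an array $f=(f_v)$ of numbers or vectors, let $\|f\|^2=\sum_v|f_v|^2$ and $[\![f]\!]=\sum_v\min(|f_v|^2,1)$, and let $f_S$ be its restriction to $S$. "Whp" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change between occurrences. They depend only on $r$, on the constant $\Lambda$ below, and on parameters declared to be fixed.

## 2. Model

Fix $r\ge2$ and $\Lambda\ge1$, and let $n/\Lambda\le m\le n$. Let $M^*=X^*Y^{*\top}$ with $X^*\in\mathbb R^{m\times r}$ and $Y^*\in\mathbb R^{n\times r}$. The labels $O_{ij}\in\{-1,1\}$ are independent, with
$$\mathbb P(O_{ij}=1)=1/(1+e^{-M^*_{ij}}).$$
They are observed on a set $\Omega\subset[m]\times[n]$.

We regard $\Omega$ as a bipartite graph. Its vertex set $V$ has two *sides*, the rows and the columns. We write $u\sim v$ for adjacency and $N(v)$ for the neighbors of $v$. The vector $z_v^*\in\mathbb R^r$ is the row of $X^*$ or $Y^*$ that belongs to $v$, so $M^*_{uv}=\langle z_u^*,z_v^*\rangle$ for $u,v$ on opposite sides.

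Our first two assumptions are the usual ones for this model.

**Assumption 1 (Uniform Sampling).** *The entries are observed with probability $p$, independently of each other and of the labels. We set $d=np$.*

**Assumption 2 (Bounded Factors).** *$|z_v^*|\le\Lambda$ for all $v$.*

The third says that the factors neither concentrate near a hyperplane nor avoid one.

**Assumption 3 (Spread Factors).** *For each side $U$ and all unit vectors $w,w'$,*
$$\#\{u\in U:|\langle w,z_u^*\rangle|\le t\}\le\Lambda tn\qquad\text{if }t\ge1/\log n,\tag{1}$$
$$\#\{u\in U:\langle w,z_u^*\rangle\langle w',z_u^*\rangle<0\}\ge|w-w'|\,n/\Lambda\qquad\text{if }|w-w'|\ge1/\log n.\tag{2}$$

These are empirical forms of the band and disagreement conditions used in learning halfspaces (Balcan and Long, 2013). By uniform convergence over VC classes, they hold whp for factors drawn independently and uniformly from a centered ball or sphere.

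## 3. Estimator

A *configuration* $z=(z_v)_{v\in V}$ is a pair of factors $(X,Y)$. With $\ell(t)=\log(1+e^{-t})$, its negative log-likelihood is
$$L(z)=\sum_{(i,j)\in\Omega}\ell\big(O_{ij}\langle z_i,z_j\rangle\big).\tag{3}$$
We say that *the MLE exists* if $L$ attains its infimum over all configurations. An MLE is then any matrix $\hat M=XY^\top$ given by a minimizer. For invertible $Q$, the configurations $(X,Y)$ and $(XQ,YQ^{-\top})$ give the same matrix, and we call them *equivalent*.

The rest of this section is heuristic and is not used in the proofs. Suppose that the columns are known, and call an observed label in row $v$ an *upset* if its sign differs from that of the log-odds. Let
$$h_v=\sum_{u\text{ opposite }v}\frac1{1+e^{|M^*_{uv}|}}.$$
The number of upsets is roughly Poisson with mean $ph_v$. With probability about $e^{-ph_v}$ there are none, and then the loss of the row decreases forever along the ray through $z_v^*$.

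When the columns are unknown, moving one of them by $d^{-1/2}$ costs only $O(1)$. About $\sqrt d$ neighbors of $v$ lie within that distance of its decision boundary, and a small proportion of upsets among them can be erased cheaply. The row then no longer has to avoid upsets altogether. This raises its chance of diverging to $e^{-ph_v+\Theta(\sqrt d)}$.

The usual comparison $L(\hat z)\le L(z^*)$ cannot detect this effect, because it has slack of order $n$. Setting $z_u=0$ on all of $N(v)$ costs only $O(d^2)$ and leaves $z_v$ completely free.

## 4. Results

Define $p_*$ and $d_*=np_*$ by
$$\sum_{v\in V}e^{-p_*h_v}=1.\tag{4}$$
Since $cn\le h_v\le n/2$, we have $2\log n\le d_*\le C\log n$. The threshold lies just above $d_*$.

**Theorem 1.** *Under Assumptions 1–3, there are constants $0<c_0<C_0$, depending only on $r$ and $\Lambda$, such that:*

*(a) If $d\ge d_*+C_0\sqrt{\log n}$, then whp the MLE exists, and every MLE satisfies $\|\hat M-M^*\|_F^2/(mn)\le C_0/d$.*

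*(b) If $d\le d_*+c_0\sqrt{\log n}$ and $mnp\to\infty$, then whp the MLE does not exist.*

The correction is positive in both parts. The rate $1/d$ in (a) is the minimax order for bounded matrices of fixed rank (Klopp et al., 2015). The condition $mnp\to\infty$ in (b) only says that the number of observations grows.

For comparison, call $v$ *separable* if some unit vector $w$ has $O_{uv}\langle w,z_u^*\rangle\ge0$ for all $u\sim v$. If $v$ is not separable, its logistic regression on the true factors has a unique finite solution.

**Proposition 1.** *Under the same assumptions, if $d_*-d\to\infty$, then whp some vertex is separable. If $d\ge d_*+C\log\log n$ for a suitable constant $C$, then whp no vertex is separable.*

So between $d_*+C\log\log n$ and $d_*+c_0\sqrt{\log n}$, all $m+n$ regressions have solutions while the joint problem has none. Three examples show how $d_*$ depends on the signal.

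*1. Equal Signal Strength.* Let $m=n$, and draw the factors uniformly from a centered sphere. With $\bar e=\mathbb E[1/(1+e^{|M^*_{11}|})]$, whp $d_*=\log(2n)/\bar e+o(1)$. This gives Table 1. A larger sphere has a smaller $\bar e$, so a stronger signal requires more data.

*2. Unequal Signal Strength.* Suppose that $h_v\ge e_0n$ for all $v$, and that $h_v\le(e_0+o(1))n$ for a constant fraction of the vertices. Then $d_*=(1+o(1))(\log n)/e_0$. The most predictable rows and columns set the threshold.

*3. Rectangular Matrices.* In the first example with $m<n$, we get $mp_*=(\log n)/\bar e+O(1)$. What matters is the number of observations per column.

**Aside: Scope.** Condition (2) is used only to obtain the positive correction in (b). Without it, (a) still holds, and the conclusion of (b) holds for $d\le(1-\varepsilon)d_*$ with any fixed $\varepsilon>0$. We determine the order of the second term but not its constant.

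## 5. Proof Overview

The main work is to show that divergence is a local event. For small constants $\delta,\eta$, let
$$U_v(w)=\#\{u\sim v:O_{uv}\langle w,z_u^*\rangle\le-\delta\}.$$
Call $v$ *fragile* if $U_v(w)\le2\eta d$ for some unit $w$. Let $F$ be the set of fragile vertices, and call $V_0=V\setminus F$ the *core*. We will construct a stationary point $\hat z$ of the loss on the edges inside the core.

Given a configuration $z$ and a core vertex $u$, the cost of displacing $u$ from $\hat z_u$ is
$$\psi_u(h)=\sum_{u'\sim u,\ u'\in V_0}\Big[\ell\big(O_{uu'}\langle\hat z_u+h,z_{u'}\rangle\big)-\ell\big(O_{uu'}\langle\hat z_u,z_{u'}\rangle\big)\Big].$$
Suppose that $v$ is fragile and that no other fragile vertex is within distance two of it. As a function of $x=z_v$ and of the displacements $h=(h_u)_{u\sim v}$, the loss $L$ is a constant plus
$$J_v(x,h)=\sum_{u\sim v}\Big[\psi_u(h_u)+\ell\big(O_{uv}\langle x,\hat z_u+h_u\rangle\big)\Big].\tag{5}$$
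The following reduction is the key step.

**Theorem 2.** *There are positive constants $\delta,\eta,\varepsilon_0,c_1$ and $R_0<R$ such that the following holds whp when $(1-\varepsilon_0)d_*\le d\le2d_*$.*

*We have $|F|\le n^{1/20}$, and distinct fragile vertices are at distance greater than four. The core loss has a stationary point $\hat z$ with $|\hat z_u|\le R_0$ and $\|(\hat z-z^*)_{V_0}\|^2\le Cn/d$. There is a set $\mathcal Z$ of configurations with $\inf_{\mathcal Z}L=\inf L$ that contains a factorization of every MLE. Each $z\in\mathcal Z$, with $b=(z-\hat z)_{V_0}$, satisfies:*

*(i) $|z_u|<R$ on the core, and $\|b\|^2\le n^{1/10}$.*

*(ii) For each $v\in F$ there are numbers $\epsilon_u\ge0$ with $\sum_{u\sim v}\epsilon_u\le C/d$ such that, for $u\sim v$ and $|\hat z_u+h|\le R$,*
$$c_1d|h|^2-\epsilon_u\le\psi_u(h)\le Cd|h|^2+\epsilon_u,\qquad|\nabla\psi_u(h)|\le Cd|h|+C.\tag{6}$$

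*(iii) $J_v(z_v,b)\le J_v(x,0)$ for all $v\in F$ and $|x|\le\sqrt d$.*

The proof has four steps.

1. A counting argument shows that every competitive configuration is close to the truth at most vertices (Appendix A.1).
2. A leave-one-out argument constructs $\hat z$ (A.2 and A.3).
3. Resetting all distant vertices at once shows that the loss grows quadratically away from $\hat z$, in a truncated distance (A.4).
4. The displacement caused by a fragile vertex shrinks by a factor of order $\sqrt d$ at each step through the graph, so fragile vertices barely interact (A.5).

Theorem 2 leaves us with the scaled margins $\mu_u(w)=\sqrt d\,O_{uv}\langle w,\hat z_u\rangle$. By (6), sending $z_v$ to infinity in direction $w$ costs about $\sum_{u\sim v}\mu_u(w)_-^2$, up to constant factors. Staying at $\sqrt d\,w$ costs $\sum_{u\sim v}\ell(\mu_u(w))$.

An exponential moment bound shows that divergence is preferable with probability at most $e^{-ph_v+C\sqrt d}$ (A.6). An explicit event of probability at least $e^{-ph_v+c\sqrt d}$ forces it (A.7). Summing over $v$ gives Theorem 1 near $d_*$. Far below $d_*$ there are too many fragile vertices for this reduction, and we use a separate argument (A.8).

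## 6. Conclusion

We located the existence threshold of the logistic low-rank MLE up to the constant in its second-order term. The Bayes errors of the rows and columns determine the leading term. The second term, of order $\sqrt{\log n}$, arises because both factors are estimated.

Two questions remain. One is whether the transition is sharp on the scale $\sqrt{\log n}$, and at what constant. The other is what happens when the fitted rank exceeds the true rank, since our convexity argument needs the two to agree.

## Appendix A. Proof

By passing to subsequences, we may treat different ranges of $d$ separately. We assume $d\ge\frac14\log n$ unless stated otherwise. All $o(\cdot)$ terms are uniform over configurations and vertices.

### A.1 Preliminaries and coarse bounds

Write $\ell_{uv}(t)=\ell(O_{uv}t)$ and $\xi_{uv}=\ell_{uv}'(M^*_{uv})$, so that $\mathbb E\xi_{uv}=0$ and $|\xi_{uv}|\le1$. Let $I_{ij}$ indicate $(i,j)\in\Omega$. For $D\subset V$, let $L_D$ be the loss on the edges with no endpoint in $D$. By (1), $\sum_{u\in U}z_u^*z_u^{*\top}\succeq cnI$ on each side $U$.

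By Lemmas 10 and 11, whp every degree is at most $8d$, and the matrices $(I_{ij}-p)$ and $(I_{ij}\xi_{ij})$ have spectral norm at most $C\sqrt d$. We work on this event.

For $f:V\to[0,\infty)$, put $(\mathcal Af)_v=d^{-1}\sum_{u\sim v}f_u$. Writing $I_{ij}=p+(I_{ij}-p)$ gives
$$(\mathcal Af)_v\le\|f\|/\sqrt n+e_v\quad\text{for some }e\ge0\text{ with }\|e\|\le C\|f\|/\sqrt d.\tag{7}$$
Hence, for every $S\subset V$,
$$\|(\mathcal Af)_S\|\le\Big(\sqrt{|S|/n}+C/\sqrt d\Big)\|f\|.\tag{8}$$
For an array of vectors $b$, we write $|b|$ for the function $v\mapsto|b_v|$.

**Lemma 1.** *Whp, every $z=(X,Y)$ with $L(z)\le L(z^*)+n$ satisfies $[\![XY^\top-M^*]\!]=o(n^2)$.*

*Proof.* Let $\ell_T=\min(\ell,T)$ for a large constant $T>\Lambda^2+1$. For all real $\theta$,
$$\mathbb E\ell_T(O_{ij}\theta)-\mathbb E\ell_T(O_{ij}M^*_{ij})\ge c\min\{(\theta-M^*_{ij})^2,1\}.$$
Indeed, if $|\theta|\le T-1$, nothing is truncated and the left side is a Bernoulli KL divergence. Otherwise the first term is at least $(T-1)/(1+e^{\Lambda^2})\ge2$, and the second is at most $\log2$.

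Let $Z$ be the supremum over $z$ of the absolute deviation of $\sum_{ij}I_{ij}\ell_T(O_{ij}\langle z_i,z_j\rangle)$ from its mean. We have $\ell_T(t)=\int_0^T\mathbf 1\{t<\ell^{-1}(s)\}\,ds$. Fix $s$ and the data, and put $k=r(m+n)$. By Lemma 12, the vector of these indicators over $\Omega$ takes at most $(C(1+|\Omega|/k))^k$ values as $z$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb EZ\le C\,\mathbb E\sqrt{|\Omega|\,k\log\big(C(1+|\Omega|/k)\big)}\le Ck^{1/4}\,\mathbb E(|\Omega|+k)^{3/4}\le Cnd^{3/4}.$$
So $Z\le nd^{7/8}$ whp. Since $\ell_T\le\ell$, with equality at the truth, we obtain $cp[\![XY^\top-M^*]\!]\le2Z+n=o(nd)$. ∎

In the next lemma, factor matrices are viewed as arrays of rows.

**Lemma 2.** *Suppose that $[\![XY^\top-M^*]\!]=o(n^2)$. Then some $Q$ satisfies $[\![XQ-X^*]\!]=o(n)$. Every such $Q$ is invertible and satisfies $[\![YQ^{-\top}-Y^*]\!]=o(n)$.*

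*Proof.* Let $E=XY^\top-M^*$. All but $o(n)$ columns have $[\![E_{\cdot j}]\!]=o(n)$. By (1), we can choose $r$ of these greedily so that each $z_j^*$ is at distance at least $c$ from the span of its predecessors. For this index set $J$, the square matrix $Y_J^*$ has bounded inverse. With $Q=Y_J^\top(Y_J^*)^{-\top}$ we get $XQ-X^*=E_{\cdot J}(Y_J^*)^{-\top}$, which proves the first claim.

Now take any such $Q$, and let $x_i$ be the rows of $XQ$. By (1), for every unit $w$, at least $m/2$ rows have $|\langle w,x_i\rangle|\ge c$. So $Q$ is invertible. The rows $y_j$ of $YQ^{-\top}$ satisfy
$$\langle x_i,y_j-z_j^*\rangle=E_{ij}-\langle x_i-z_i^*,z_j^*\rangle.$$
Therefore $\min(|y_j-z_j^*|^2,1)\le(C/n)\big([\![E_{\cdot j}]\!]+[\![XQ-X^*]\!]\big)$. Sum over $j$. ∎

The following lemma controls the remaining vertices, however large their vectors are.

**Lemma 3 (Resetting).** *Fix $\lambda,t\in(0,1]$. There is $\gamma>0$ with the following property. Let $D\subset V$, and let $z^0$ satisfy $|z_u^0|\le1/\lambda$ off $D$. Call $u\notin D$ regular if*
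$$\sum_{u'\sim u,\ u'\notin D}z^0_{u'}z^{0\top}_{u'}\succeq\lambda dI\qquad\text{and}\qquad|\nabla_uL_D(z^0)|\le\gamma d,$$
*and let $N_0$ count the vertices outside $D$ that are not regular. For any $z$, put $b=z-z^0$ off $D$ and $b=0$ on $D$. Let $B=\{u:|b_u|>t\}$ and $\omega=\min(|b|,t)$. Let $z'$ equal $z^0$ on $B$ and $z$ elsewhere. Then*
$$L_D(z)-L_D(z')\ge cd|B|-CdN_0-Cd\big(|B|/n+1/d\big)\|\omega\|^2.$$

*Proof.* For $u\in B$, define the convex function
$$\varphi_u(h)=\sum_{u'\sim u,\ u'\notin B\cup D}\ell_{uu'}(\langle z_u^0+h,z_{u'}\rangle).$$
An edge inside $B$ has nonnegative loss at $z$ and loss at most $C$ at $z'$. The vertex $u$ has at most $d(\mathcal A\omega)_u/t$ neighbors in $B$. Thus
$$L_D(z)-L_D(z')\ge\sum_{u\in B}\big[\varphi_u(b_u)-\varphi_u(0)-Cd(\mathcal A\omega)_u\big].$$
Each bracket is at least $-Cd$.

Suppose that $u$ is regular and $(\mathcal A\omega)_u\le\gamma$. Then $|\nabla\varphi_u(0)|\le C\gamma d$, and $\nabla^2\varphi_u\succeq c(\lambda-C\gamma)dI$ on the unit ball. For small $\gamma$, it follows that $\varphi_u(h)-\varphi_u(0)\ge cd$ when $|h|=t$. By convexity this also holds when $|h|\ge t$, so the bracket is at least $cd$.

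Hence every regular $u\in B$ has bracket at least $cd-Cd(\mathcal A\omega)_u^2/\gamma^2$. Sum over $B$ and apply (8). ∎

### A.2 Fragile vertices

Let $F^+\supset F$ be the set of $v$ with $\min_wU_v(w)\le2\eta d+1$. Put $K=\lfloor\log n/(4\log d)\rfloor$.

**Lemma 4.** *There are constants $\delta,\eta,\varepsilon_0\in(0,1/2)$ for which the following holds whp. If $d\ge2d_*$, then $F^+$ is empty. If $(1-\varepsilon_0)d_*\le d\le2d_*$, then $|F^+|\le n^{1/20}$, distinct vertices of $F^+$ are at distance greater than $2K+4$, and no two vertices of $V$ have three common neighbors.*

*Proof.* Choose $\varepsilon_0\le1/12$ with $e^{2\varepsilon_0d_*}\le n^{1/40}$. If $|w-w_0|\le\delta/\Lambda$, then $U_v(w)$ is at least
$$U'=\#\{u\sim v:O_{uv}\langle w_0,z_u^*\rangle\le-2\delta\}.$$
By (1), $\mathbb EU'\ge p(h_v-2\Lambda\delta n)\ge(1-\varepsilon_0)ph_v$ for small $\delta$. For small $\eta$, Lemma 10 gives
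$$\mathbb P(U'\le3\eta d)\le\varepsilon_0^{-3\eta d}e^{-(1-\varepsilon_0)\mathbb EU'}\le e^{-(1-3\varepsilon_0)ph_v}.$$
A net of constant size then yields
$$\pi_v^+:=\mathbb P\big(\min_wU_v(w)\le3\eta d\big)\le Ce^{-(1-3\varepsilon_0)ph_v}.$$
By (4), $\sum_v\pi_v^+$ is $o(1)$ in the first range and at most $Cn^{1/40}$ in the second. Markov's inequality gives the claims about size.

In the second range, fix a potential path of length $k\le2K+4$ from $v$ to $v'$. If $v\in F^+$, then $v$ still meets the defining condition when its edges to vertices of the path are ignored. This event has probability at most $\pi_v^+$, because $2K+5\le\eta d$. It is independent of the corresponding event for $v'$ and of the edges of the path. So the expected number of such paths with both ends in $F^+$ is at most
$$\Big(\sum_v\pi_v^+\Big)^2\sum_{k\le2K+4}n^{k-1}p^k\le n^{1/20-1/2+o(1)}.$$
Finally, the expected number of pairs with three common neighbors is at most $Cn^5p^6=o(1)$. ∎

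From here through A.7 we assume $d\ge(1-\varepsilon_0)d_*$. Set
$$R_0=32/(\eta\delta),\qquad R=4R_0+\Lambda.$$

### A.3 Leave-one-out construction of the reference point

Call $D$ *admissible* if $F\subset D\subset F^+\cup\{v\}$ for some $v$. By Lemma 4, every vertex has at most two neighbors in such a set. So for $u\notin D$ and any unit $w$, at least $\eta d$ of the neighbors counted by $U_u(w)$ lie outside $D$.

Write $a=z-z^*$. For constants $\tau\le\eta\delta/4$ and $\beta$, define
$$\mathcal K_D=\{z:\ a=0\text{ on }D;\ \ |z_u|\le R\text{ and }(\mathcal A|a|)_u\le\tau\text{ for }u\notin D\},$$
$$\Phi_D=L_D+P,\qquad P(z)=\frac{\beta p}2\Big\|\sum_{\text{rows }i}z_i^*a_i^\top\Big\|_F^2.$$
The set $\mathcal K_D$ is convex. The penalty $P$ removes the freedom in $Q$, a common device in factor models (see Wang, 2022).

For $z\in\mathcal K_D$ and $u\notin D$, at most $\eta d/2$ neighbors of $u$ have $|a_{u'}|>\delta/2$. Since $\ell(t)\ge-t$, for all $x\in\mathbb R^r$ we have
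$$\sum_{u'\sim u,\,u'\notin D}\langle x,z_{u'}\rangle^2\ge\frac{\eta\delta^2d}8|x|^2,\qquad\sum_{u'\sim u,\,u'\notin D}\ell_{uu'}(\langle x,z_{u'}\rangle)\ge\frac{8d|x|}{R_0}.\tag{9}$$

**Lemma 5.** *For suitable constants $\tau,\beta$ and every admissible $D$, we have $\nabla^2\Phi_D\succeq cdI$ on $\mathcal K_D$, in the coordinates outside $D$.*

*Proof.* Let $h$ vanish on $D$. Summing over the edges that avoid $D$,
$$\nabla^2L_D[h,h]=\sum\ell_{ij}''\big(\langle h_i,z_j\rangle+\langle z_i,h_j\rangle\big)^2+2\sum\ell_{ij}'\langle h_i,h_j\rangle.$$
Bound $\ell_{ij}''$ below by its minimum $c'>0$ on $[-R^2,R^2]$, and then replace $z$ by $z^*$. The replacement changes the term of an edge by at most
$$C\big(|a_j||h_i|^2+|a_i||h_j|^2+(|a_i|+|a_j|)|h_i||h_j|\big).$$
By the constraints $\mathcal A|a|\le\tau$ and Cauchy–Schwarz, these errors sum to at most $C\sqrt\tau\,d\|h\|^2$.

After the replacement, the second sum is $O(\sqrt d)\|h\|^2$ by the spectral bound on $(I_{ij}\xi_{ij})$. In the first sum, the pure squares contribute at least $c'\eta\delta^2d\|h\|^2$. By the spectral bound on $(I_{ij}-p)$, the cross terms contribute
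$$2c'\sum_{ij}I_{ij}\langle z_i^*h_i^\top,h_jz_j^{*\top}\rangle=2c'p\langle S,S'\rangle+O(\sqrt d)\|h\|^2,$$
where $S=\sum_iz_i^*h_i^\top$ and $S'=\sum_jh_jz_j^{*\top}$. Since $\|S'\|_F\le\Lambda\sqrt n\|h\|$,
$$2p|\langle S,S'\rangle|\le\tfrac12\eta\delta^2d\|h\|^2+Cp\|S\|_F^2.$$
Finally, $\nabla^2P[h,h]=\beta p\|S\|_F^2$. Take $\beta$ large and $\tau$ small. ∎

The spectral bound also gives $\|\nabla\Phi_D(z^*)\|\le C\sqrt{nd}$. Hence
$$z\in\mathcal K_D\text{ and }\Phi_D(z)\le\Phi_D(z^*)\quad\Longrightarrow\quad\|z-z^*\|^2\le Cn/d.\tag{10}$$

Let $\hat z$ minimize $\Phi_F$ on $\mathcal K_F$, and put $\hat a=\hat z-z^*$. This point depends only on $F$ and on the data inside the core.

**Lemma 6.** *Whp, $\|\hat a\|^2\le Cn/d$, $\max_v(\mathcal A|\hat a|)_v=o(1)$, $|\hat z_u|\le R_0$ on the core, $P(\hat z)=0$, and $\nabla L_F(\hat z)=0$.*

*Proof.* The first claim is (10). Let $\mathcal K'\subset\mathcal K_F$ impose the constraint $(\mathcal A|a|)_u\le\tau$ at every vertex, and let $\tilde z$ minimize $\Phi_F$ on $\mathcal K'$.

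For $v\in V$, let $D_v$ consist of $v$ and of the vertices that are fragile once the edges of $v$ are deleted. It is admissible, and $|D_v\setminus F|\le2$. Let $z^{(v)}=z^*+a^{(v)}$ minimize $\Phi_{D_v}$ over the part of $\mathcal K_{D_v}$ where the constraint holds at all $u\ne v$, with ties broken lexicographically. Since $a_v=0$ throughout this problem, $z^{(v)}$ is independent of the edges and labels of $v$. By (10), $\|a^{(v)}\|^2\le Cn/d$.

Condition on any value of $z^{(v)}$ that obeys this bound. Then $\sum_{u\sim v}|a_u^{(v)}|$ is a sum of independent variables in $[0,2R]$ with mean at most $C\sqrt d$. By Lemma 10, it exceeds $d/\sqrt{\log d}$ with probability at most $e^{-cd\sqrt{\log d}}=o(1/n)$. So whp this happens for no $v$, and every $z^{(v)}$ lies in $\mathcal K'$.

Let $z'$ be $\tilde z$ with its coordinates in $D_v$ reset to $z^*$. It is feasible for the leave-one-out problem. The edges at $D_v\setminus F$ carry loss at most $Cd$, and the reset changes $P$ by at most $Cd$. Therefore
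$$\Phi_F(z^{(v)})\le\Phi_{D_v}(z^{(v)})+Cd\le\Phi_{D_v}(z')+Cd\le\Phi_F(\tilde z)+Cd.$$
Lemma 5 gives $\|z^{(v)}-\tilde z\|\le C$. Thus $\sum_{u\sim v}|\tilde z_u-z_u^*|\le d/\sqrt{\log d}+C\sqrt d$ for all $v$. All the neighborhood constraints are slack, so $\tilde z=\hat z$ by convexity.

Replacing one core vector $\hat z_u$ by zero is now feasible, and it changes $P$ by $O(\sqrt d)$. By (9), $8d|\hat z_u|/R_0\le8d\log2+O(\sqrt d)$. Hence $|\hat z_u|\le R_0$, and $\hat z$ is a stationary point of $\Phi_F$ in the core coordinates.

Summing over core rows, let $S=\sum z_i^*\hat a_i^\top$ and $W=\sum z_i^*\hat z_i^\top$. The matrix $W$ is invertible, because $W-S\succeq cnI$ and $\|S\|_F=o(n)$. Apply the equivalence $Q=I+sW^{-1}S$ to the core. It leaves $L_F$ unchanged, while the derivative of $P$ at $s=0$ is $\beta p\|S\|_F^2$. Stationarity forces $S=0$, so both $P$ and $\nabla P$ vanish at $\hat z$. ∎

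For a core vertex $u$, let $f_u(x)=\sum_{u'\sim u,\,u'\in V_0}\ell_{uu'}(\langle x,\hat z_{u'}\rangle)$. This function is minimized at $\hat z_u$, and $f_u(0)\le8d$. By (9),
$$cdI\preceq\nabla^2f_u(x)\preceq CdI\ \text{ if }|x|\le R,\qquad f_u(x)-f_u(\hat z_u)\ge24d\ \text{ if }|x|=R.\tag{11}$$

### A.4 Global growth

The configuration that equals $\hat z$ on the core and zero on $F$ has loss at most $L_F(\hat z)+8d|F|$. So the next lemma covers every configuration that matters for the infimum.

**Lemma 7.** *Whp, every $z$ with $L(z)\le L_F(\hat z)+8d|F|$ is equivalent to a configuration with $[\![(z-\hat z)_{V_0}]\!]\le C|F|$.*

*Proof.* Lemma 1 applies, since $L_F(\hat z)\le L(z^*)$ and $8d|F|\le n$. Put $t=\tau/16$, and choose $Q$ to minimize
$$\sum_{\text{core rows }i}\min(|Q^\top z_i-\hat z_i|^2,t^2).$$
The minimum is attained, as it is the least of finitely many least-squares values. By Lemmas 2 and 6 it is $o(n)$, and $Q$ is invertible. Pass to the equivalent configuration.

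Use the notation of Lemma 3 with $D=F$ and $z^0=\hat z$. By Lemma 2, $\|\omega\|^2=o(n)$, and so $|B|=o(n)$. Every core vertex is regular for a suitable constant $\lambda$, by (9) and Lemma 6. Hence
$$L_F(z)-L_F(z')\ge cd|B|-o(d)\|\omega\|^2.$$

Set $z'=z^*$ on $F$, which does not affect $L_F$, and let $b'=z'-\hat z$. By the choice of $t$, $z'\in\mathcal K_F$. The matrix $Q$ also solves the least-squares problem on the core rows outside $B$. Its normal equations give $\sum z_ib_i^\top=0$ over these rows. Together with $P(\hat z)=0$, this yields
$$P(z')=\frac{\beta p}2\Big\|\sum(z_i^*-z_i)b_i^\top\Big\|_F^2\le o(d)\|b'\|^2.$$
Lemma 5 now gives $L_F(z')-L_F(\hat z)\ge cd\|b'\|^2$. Since $\|\omega\|^2=\|b'\|^2+t^2|B|$,
$$8d|F|\ge L_F(z)-L_F(\hat z)\ge cd\|\omega\|^2.\qquad∎$$

If $d\ge2d_*$, then $F$ is empty and $\hat z$ is the only minimizer up to equivalence. Any configuration with $\|z-z^*\|^2\le Cn/d$ satisfies $\|XY^\top-M^*\|_F^2\le Cn^2/d$. This proves Theorem 1(a) for $d\ge2d_*$. In A.5–A.7 we assume $d\le2d_*$, so that $d\asymp\log n$.

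### A.5 Proof of Theorem 2

For $T\ge\sqrt d$, define
$$\mathcal D_T=\{z:\ |z_u|\le R\text{ on }V_0,\ \ \|(z-\hat z)_{V_0}\|^2\le n^{1/10},\ \ |z_v|\le T\text{ on }F\},$$
$$\tilde L(z)=L(z)-8d\,\#\{u\in V_0:|z_u|=R\}.$$
The function $\tilde L$ is lower semicontinuous and $\mathcal D_T$ is compact. Let $\mathcal Z$ be the set of all minimizers of $\tilde L$ on $\mathcal D_T$, over all such $T$.

Fix $z\in\mathcal Z$. Put $b=z-\hat z$ on the core and $b=0$ on $F$, and let $s_u=\sum_{u'\sim u}|b_{u'}|$. For core $u$ and $|\hat z_u+h|\le R$,
$$|\nabla\psi_u(h)-\nabla f_u(\hat z_u+h)|\le Cs_u.\tag{12}$$
Resetting core vertices to $\hat z$ always preserves membership in $\mathcal D_T$.

*Step 1: Decay.* Suppose that the core vertex $u$ has no fragile neighbor. Resetting it cannot decrease $\tilde L$. By (11) and (12), $cd|b_u|^2\le Cs_u|b_u|$, whether or not $|z_u|=R$. That is,
$$|b_u|\le C(\mathcal A|b|)_u.\tag{13}$$

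Fix any vertex $o$, and let $S_k$ be the ball of radius $k$ around it. For $k\le K+1$ we have $|S_k|\le n^{1/4+o(1)}$. By Lemma 4, $S_{K+1}$ meets $N(v)$ for at most one $v\in F$. Let $\nu=\|b_{N(v)}\|$ for this $v$, and $\nu=0$ if there is none. Let $y_k$ be the norm of $b$ on the vertices of $S_k$ that have no fragile neighbor.

Apply (13), and then (8) to $|b|\mathbf 1_{S_{k+1}}$. This gives $y_k\le(C/\sqrt d)(y_{k+1}+\nu)$ for $k\le K$. Since $y_{K+1}\le n^{1/20}$ and $(C/\sqrt d)^{K-1}=n^{-1/8+o(1)}$,
$$y_2\le C\nu/\sqrt d+n^{-1/15}.\tag{14}$$

*Step 2: No core vector has norm $R$.* Let $o$ be a core vertex. Trivially $\nu\le C\sqrt d$, so $y_2\le C$. At most two neighbors of $o$ lie in $N(v)$, and hence $s_o\le C\sqrt d$.

Suppose that $|z_o|=R$. Reset $o$, and set its fragile neighbor to zero if it has one. By (11) and (12), the loss on the core edges of $o$ falls by at least $24d-C\sqrt d$. The subtracted term in $\tilde L$ falls by $8d$, and the loss at the fragile neighbor rises by at most $8d$. So $\tilde L$ strictly decreases, a contradiction. This proves (i) and shows that $\tilde L=L$ on $\mathcal Z$. Part (iii) follows by comparison within $\mathcal D_T$.

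*Step 3: Proof of (ii).* Take $o=v\in F$. The core neighbors of vertices in $N(v)$ lie in $S_2$ and have no fragile neighbor. By (8) and (14),
$$\|s_{N(v)}\|\le C\sqrt d\,y_2\le C\nu+1.$$
Part (iii) with $x=0$, together with (11) and (12), gives $cd\nu^2-C\nu(\nu+1)\le8d$. So $\nu\le C$ and $\|s_{N(v)}\|\le C$. Now (6) follows from (11) and (12), with $\epsilon_u=Cs_u^2/d$.

*Step 4: Return to $L$.* Let $\Pi$ shrink every core vector of norm greater than $R$ to norm $R$. This multiplies each inner product by a number in $(0,1]$. By convexity, $\ell(\lambda\theta)\le\ell(\theta)+\log2$ for $\lambda\in[0,1]$. So $\tilde L(\Pi z)\le L(z)$ for every configuration $z$.

Let $z$ be any configuration produced by Lemma 7. Then $\Pi z\in\mathcal D_T$ for large $T$. If $z^T$ minimizes $\tilde L$ on $\mathcal D_T$, then
$$L(z^T)=\tilde L(z^T)\le\tilde L(\Pi z)\le L(z).$$
Hence $\inf_{\mathcal Z}L=\inf L$. If $z$ minimizes $L$, equality holds throughout, so $\Pi z\in\mathcal Z$. By (i), $\Pi z=z$. The remaining claims are in Lemmas 4 and 6. ∎

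### A.6 Proof of Theorem 1(a)

We first transfer condition (1) to $\hat z$ at the scale $d^{-1/2}$.

**Lemma 8.** *Whp, for every unit $w$, the set*
$$H(w)=\{u\in V_0:|\langle w,z_u^*\rangle|\le2|\hat a_u|+2/\sqrt d\}$$
*has at most $Cn/\sqrt d$ elements.*

*Proof.* Let $g_u=\sum_{u'\sim u}\xi_{uu'}z_{u'}^*$. By (11),
$$cd|\hat a_u|\le|\nabla f_u(z_u^*)|\le|g_u|+C+Cd(\mathcal A|\hat a|)_u.$$
By (7), $|\hat a_u|\le C(|g_u|/d+d^{-1/2}+e_u)$ with $\|e\|^2\le Cn/d^2$. At most $Cn/d$ vertices have $e_u>d^{-1/2}$. It remains to count the $u$ with
$$|\langle w,z_u^*\rangle|\le C(|g_u|/d+d^{-1/2}).$$
After enlarging $C$, it suffices to do so for $w$ in a $d^{-1/2}$-net.

On each side, these events are independent. Since $\mathbb E|g_u|^2\le Cd$, their probabilities are at most $\min\{1,C/(d\langle w,z_u^*\rangle^2)\}$. By (1), summing over dyadic bands bounds the total by $Cn/\sqrt d$. Lemma 10 and a union bound over the net finish the proof. ∎

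Call a pair $(V_0,\hat z)$ *typical* if $|V\setminus V_0|\le n^{1/20}$, $\|\hat a\|^2\le Cn/d$, $|\hat z_u|\le R_0$ on $V_0$, and the conclusion of Lemma 8 holds. Let $\mathbb P_v$ denote probability when the edges and labels of $v$ are drawn afresh, with the pair held fixed.

**Lemma 9.** *For each typical pair and each $v$, let $E_v$ be an event about the data of $v$ that implies that $v$ is fragile. Let $q_v$ be deterministic numbers.*

*(i) If always $\mathbb P_v(E_v)\le q_v$, and $\sum_vq_v\to0$, then whp no $v\in F$ satisfies $E_v$.*

*(ii) If always $\mathbb P_v(E_v)\ge q_v$, and $\sum_vq_v\to\infty$, then whp some $v\in F$ satisfies $E_v$.*

*Proof.* Fix a side $U$. Let $\mathcal F$ be generated by $F\cap U$ and the data of the vertices in $U\setminus F$. Let $F'$ be the set of opposite vertices that are fragile after $F\cap U$ is deleted.

On the event of Lemma 4, each vertex loses at most one edge in this deletion, so $F'\subset F^+$. But then the vertices of $F'$ lose no edge, and $F'=F\setminus U$. Thus $(V_0,\hat z)$ agrees whp with an $\mathcal F$-measurable pair, which is whp typical.

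Let $\pi_v=\mathbb P(v\in F)$. Given $\mathcal F$, the data of the vertices $v\in F\cap U$ are independent, each with its original law conditioned on fragility. So the events $E_v$, defined from the measurable pair, are conditionally independent with probabilities $\mathbb P_v(E_v)/\pi_v$.

The sum $\Sigma=\sum_{v\in F\cap U}q_v/\pi_v$ has mean $\sum_{v\in U}q_v$. A union bound on both sides proves (i).

For (ii), choose the side with the larger mean. Since $q_v\le\pi_v$, the variable $\Sigma$ is a sum of independent variables in $[0,1]$, and so it tends to infinity in probability. The conditional probability that no $E_v$ occurs is at most $e^{-\Sigma}$. ∎

Recall that $\mu_u(w)=\sqrt d\,O_{uv}\langle w,\hat z_u\rangle$. In this subsection and the next, sums over $u$ run over core vertices opposite to $v$. Call $v$ *anchored* if
$$\sum_{u\sim v}\ell(\mu_u(w))+1\le\frac{c_1}2\sum_{u\sim v}\mu_u(w)_-^2\qquad\text{for every unit }w.\tag{15}$$

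*Anchored vertices are bounded.* Let $z\in\mathcal Z$, and let $v\in F$ be anchored. Suppose that $|z_v|>d^3$, and put $w=z_v/|z_v|$. By (6) and Theorem 2(iii) with $x=0$, each edge at $v$ has loss at most $8d$. Hence $O_{uv}\langle w,z_u\rangle\ge-8/d^2$, and
$$\mu_u(w)_-\le\sqrt d\,|b_u|+8d^{-3/2}.$$
By (6), $J_v(z_v,b)\ge\frac{c_1}2\sum_{u\sim v}\mu_u(w)_-^2-o(1)$. But Theorem 2(iii) with $x=\sqrt d\,w$ gives $J_v(z_v,b)\le\sum_{u\sim v}\ell(\mu_u(w))$. This contradicts (15), so $|z_v|\le d^3$.

*All fragile vertices are anchored.* Let $k(\mu)=\ell(\mu)-c_1\mu_-^2/2$. Since $e^{\ell(\mu)}=1+e^{-\mu}$,
$$e^{k(\mu)}-1\le-\mathbf 1\{\mu\le0\}+Ce^{-|\mu|}.$$
Fix a typical pair and a unit $w$. Whatever the value of $\hat z_u$, we have $\mathbb P_v(\mu_u(w)\le0)\ge1/(1+e^{|M^*_{uv}|})$. Outside $H(w)$ we have $|\mu_u(w)|\ge\sqrt d\,|\langle w,z_u^*\rangle|/2$. So (1) and Lemma 8 give $\sum_ue^{-|\mu_u(w)|}\le Cn/\sqrt d$. Therefore
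$$\mathbb E_v\exp\Big(\sum_{u\sim v}k(\mu_u(w))\Big)\le\exp\Big(p\sum_u\mathbb E_v\big[e^{k(\mu_u(w))}-1\big]\Big)\le e^{-ph_v+C\sqrt d}.$$

If $v$ has degree at most $8d$, then $w\mapsto\sum_{u\sim v}k(\mu_u(w))$ is $Cd^2$-Lipschitz. If in addition $v$ is not anchored, this sum is at least $-2$ at some point of a $d^{-3}$-net. The net has at most $Cd^{3r}$ points. By Markov's inequality, the event that $v$ is fragile, has degree at most $8d$ and is not anchored has $\mathbb P_v$-probability at most $q_v=e^{-ph_v+C\sqrt d}$.

By (4) and $h_v\ge cn$,
$$\sum_vq_v\le e^{C\sqrt d-c(d-d_*)}.$$
This tends to zero when $d\ge d_*+C_0\sqrt{\log n}$ and $C_0$ is large. By Lemma 9(i), whp every fragile vertex is anchored.

The set $\mathcal Z$ is then bounded, so $L$ attains its infimum. Every MLE has a factorization in $\mathcal Z$, and this factorization satisfies
$$\|z-z^*\|^2\le C(n/d+n^{1/10}+n^{1/20}d^6)\le Cn/d.$$
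The error bound follows as in A.4. ∎

### A.7 Proof of Theorem 1(b) for $d\ge(1-\varepsilon_0)d_*$

Fix a typical pair and a vertex $v$. Let $w=z_v^*/|z_v^*|$, or any unit vector if $z_v^*=0$. For unit $w'$, let $W(w')$ be the set of core vertices $u$ opposite to $v$ with
$$\langle w,\hat z_u\rangle\langle w',\hat z_u\rangle<0\qquad\text{and}\qquad|\langle w',\hat z_u\rangle|\ge2/\sqrt d.$$
It contains every core vertex that is counted in (2) and lies outside $H(w)\cup H(w')$. So there is a constant $C_2$ such that
$$|W(w')|\ge n/\sqrt d\qquad\text{whenever }|w'-w|\ge C_2/\sqrt d.$$
Choose a unit $w''$ with $|w''-w|=C_2/\sqrt d$, which is possible as $r\ge2$. Every $u\in W(w'')$ has $0<|\mu_u(w)|\le C_2R_0$.

Choose $W_0\subset W(w'')$ of size $\lfloor\gamma n/\sqrt d\rfloor$, where $\gamma\le1/2$ is a small constant to be fixed below. In this subsection, $c$ and $C$ do not depend on $\gamma$.

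*The event.* Let $E_v^0$ be the event that every core neighbor $u\notin W_0$ has $\mu_u(w)\ge0$. Put $\alpha_u=\mathbb P_v(\mu_u(w)<0)$.

The number $\alpha_u$ can exceed $1/(1+e^{|M^*_{uv}|})$ only if $\langle w,\hat z_u\rangle$ and $\langle w,z_u^*\rangle$ have opposite signs. In that case $u\in H(w)$, and the excess is at most $|M^*_{uv}|\le\Lambda|\hat a_u|$. By Cauchy–Schwarz,
$$p\sum_u\alpha_u\le ph_v+\Lambda p\,|H(w)|^{1/2}\|\hat a\|\le ph_v+Cd^{1/4}.$$
Each $u\in W_0$ has $\alpha_u\ge c$, and $np^2=o(1)$. Hence
$$\mathbb P_v(E_v^0)=\prod_{u\notin W_0}(1-p\alpha_u)\ge\exp\big(-ph_v+c\gamma\sqrt d-Cd^{1/4}\big).$$

Given $E_v^0$, the opposite vertices are neighbors independently, each with probability between $cp$ and $p$. Fix a $d^{-1}$-net of $\{w':|w'|=1,\ |w'-w|\ge C_2/\sqrt d\}$ that contains $w''$ and has at most $Cd^r$ points. With conditional probability $1-o(1)$, the following all hold:

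- (E1) At most $3\gamma\sqrt d$ neighbors lie in $W_0$.
- (E2) For each $w'$ in the net, at least $c\sqrt d$ neighbors lie in $W(w')\setminus W_0$.
- (E3) The vertex $v$ is fragile.

The first two follow from Lemma 10. For (E3), a neighbor counted by $U_v(w)$ must lie in $W_0$, lie outside the core, or have $|\hat a_u|\ge\delta$. The expected number of such neighbors is $O(\sqrt d)=o(d)$.

Let $E_v$ be the intersection of $E_v^0$ with (E1)–(E3). For large $n$, $\mathbb P_v(E_v)\ge q_v:=e^{-ph_v+c\gamma\sqrt d}$.

*The event excludes a minimizer.* Suppose that $E_v$ holds for some $v\in F$ and that the MLE exists. By Theorem 2, some $z\in\mathcal Z$ minimizes $L$. Then $(z_v,b)$ minimizes $J_v$ without constraints.

Displace each neighbor $u$ by $O_{uv}(\mu_u(w)_-+1/d)\,w/\sqrt d$, and let $x\to\infty$ along $w$. All the edge losses at $v$ tend to zero. By (6) and (E1),
$$J_v(z_v,b)\le C\gamma\sqrt d+1.\tag{16}$$
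Write $z_v=\rho\sqrt d\,w'$ with $\rho\ge0$ and $|w'|=1$. Splitting according to whether $\sqrt d\,|b_u|\ge1$, (6) also gives
$$J_v(z_v,b)\ge\sum_{u\sim v}\min\big\{c_1,\ \ell\big(\rho(\mu_u(w')+1)\big)\big\}-o(1).\tag{17}$$

Suppose that $|w'-w|\ge C_2/\sqrt d$. By $E_v^0$ and (E2) at the nearest net point, at least $c\sqrt d$ neighbors have $\mu_u(w')\le-1$. The right side of (17) is then at least $c\sqrt d$, which contradicts (16) for small $\gamma$.

So $|w'-w|<C_2/\sqrt d$. It follows that every neighbor has $\mu_u(w')\ge-C$. By (E2) at $w''$, at least $c\sqrt d$ neighbors have $\mu_u(w')\le C$. Now (16) and (17) give
$$\min\{c_1,\ell(C\rho)\}\le C\gamma+o(1).$$
By taking $\gamma$ small, we can therefore force $\rho$ to exceed any given constant.

For a single neighbor $u$, the displacement $CO_{uv}w'/\sqrt d$ makes the margin nonnegative. Its term in (5) is then at most $C$. By optimality and (6), $|b_u|\le C/\sqrt d$, and so $|\nabla\psi_u(b_u)|\le C\sqrt d$. Stationarity in $b_u$ gives
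$$\rho\sqrt d\,\big|\ell'(O_{uv}\langle z_v,z_u\rangle)\big|=|\nabla\psi_u(b_u)|\le C\sqrt d.$$
Fix $\gamma$ so small that $\rho>2C$. Then $|\ell'|<1/2$ on every edge at $v$, which means that $O_{uv}\langle z_v,z_u\rangle>0$ for all $u\sim v$. Doubling $z_v$ strictly decreases $L$, a contradiction.

*Conclusion.* By (4) and $h_v\le n/2$,
$$\sum_vq_v\ge\exp\big(c\gamma\sqrt d-\tfrac12\max(d-d_*,0)\big).$$
This tends to infinity when $d\le d_*+c_0\sqrt{\log n}$ and $c_0$ is small. Lemma 9(ii) finishes the proof. ∎

### A.8 Proof of Theorem 1(b) for smaller $d$

Call $v$ *removable* if it has a neighbor and $\inf L=\inf L_{\{v\}}$. Every edge has positive loss, so a removable vertex rules out a minimizer. Fix $\varepsilon\in(0,1)$, and suppose first that $\frac14\log n\le d\le(1-\varepsilon)d_*$.

*Step 1: Few vertices are badly estimated.* Fix $t\in(0,1]$. We claim that whp every $z$ with $L(z)\le\inf L+1$ is equivalent to one in which $B=\{u:|z_u-z_u^*|>t\}$ has size $o(n/d)$.

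Use Lemma 3 with $D=\emptyset$, $z^0=z^*$ and a small constant $\lambda$. By Lemmas 1 and 2, we may assume $\|\omega\|^2=o(n)$. Bernstein's inequality, applied to each coordinate, shows that a vertex is irregular with probability at most $Ce^{-cd}$. So $N_0=o(n/d)$ whp. Since $L(z)-L(z')\le1$,
$$cd|B|\le1+CdN_0+o(d)|B|+C\|\omega\|^2,$$
which proves the claim.

The same proof applies to the model with one vertex $v$ deleted, uniformly in $v$. So with probability $1-o(1)$ there is a set $B_v$ of size $o(n/d)$ such that some minimizing sequence of $L_{\{v\}}$ stays within $t$ of $z^*$ outside $B_v$. Here we pass to a subsequence on which the exceptional set is constant. We choose $B_v$ by a fixed rule, so that it is independent of the data of $v$.

*Step 2: Many vertices are separable with a margin.* Let $w_v$ be the direction of $z_v^*$, chosen arbitrarily if $z_v^*=0$. Let $G_v$ be the event that $v$ has a neighbor and that $O_{uv}\langle w_v,z_u^*\rangle\ge2t$ for all $u\sim v$.

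Put $\alpha_u=\mathbb P(O_{uv}\langle w_v,z_u^*\rangle<2t)$. For small $t$, (1) gives $\sum_u\alpha_u\le h_v+2\Lambda tn\le(1+\varepsilon/2)h_v$. The margin condition therefore has probability
$$\prod_u(1-p\alpha_u)\ge c\,e^{-(1-\varepsilon/2)p_*h_v}.$$
Given this condition, the opposite vertices are neighbors independently, with probabilities between $p(1-\alpha_u)$ and $p$. Since $\sum_u(1-\alpha_u)\ge m/4$, there is a neighbor with probability $1-o(1)$.

By (4), $\sum_v\mathbb P(G_v)\to\infty$. Take the side with the larger sum, and call that sum $\Sigma$. Its events are independent, so whp at least $\Sigma/2$ of them occur.

*Step 3: One of them is removable.* Given $G_v$, the probability that $B_v$ is undefined or meets $N(v)$ is at most $o(1)+p\cdot o(n/d)=o(1)$. By Markov's inequality, whp this happens for only $o(\Sigma)$ of the vertices on that side that satisfy $G_v$.

So some $v$ satisfies $G_v$ and $N(v)\cap B_v=\emptyset$. Along the minimizing sequence of $L_{\{v\}}$, every neighbor has $O_{uv}\langle w_v,z_u\rangle\ge t$. Sending $z_v$ to infinity along $w_v$ shows that $v$ is removable.

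Finally, let $d\le\frac14\log n$ and $mnp\to\infty$. The columns have independent degrees, and each degree equals one with probability at least $cde^{-2d}$. Since $nde^{-2d}\to\infty$, whp some column $v$ has exactly one neighbor $u$. Any minimizing sequence of $L_{\{v\}}$ can be perturbed so that $z_u\ne0$, and then the loss on this edge can be made arbitrarily small. So $v$ is removable.

Taking $\varepsilon=\varepsilon_0$ completes the proof of Theorem 1. ∎

### A.9 Proof of Proposition 1

Let $d\le d_*$. The direction of $z_v^*$ separates $v$ with probability at least $e^{-ph_v-np^2}$. These probabilities sum to at least $ce^{c(d_*-d)}$. The events are independent on each side, which proves the first claim.

Adding observations cannot make a vertex separable. So for the second claim we may take $d=d_*+C\log\log n$. If $v$ is separable, some $w$ in a fixed $(1/\log n)$-net has $O_{uv}\langle w,z_u^*\rangle\ge-\Lambda/\log n$ for all $u\sim v$. By (1), for a given $w$ this has probability at most
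$$\exp\big(-p(h_v-\Lambda^2n/\log n)\big)=O(e^{-ph_v}).$$
The expected number of separable vertices is thus $O\big((\log n)^re^{-c(d-d_*)}\big)$, which tends to zero for large $C$. ∎

## Appendix B. Technical Lemmas

**Lemma 10 (Chernoff bounds).** *Let $S$ be a sum of independent variables in $[0,1]$ with mean $\mu$. Then $\mathbb Ee^{\lambda S}\le\exp(\mu(e^\lambda-1))$ for all real $\lambda$. In particular, $\mathbb P(S\ge s)\le(e\mu/s)^s$ for $s>0$, and $\mathbb P(S\le\mu/2)\le e^{-\mu/8}$.*

**Lemma 11 (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).** *Let $E$ be an $m\times n$ matrix with independent centered entries bounded by one in absolute value. Suppose that the variances in each row and in each column sum to at most $\sigma^2$. Then, for a universal constant $C$ and all $s\ge0$, its spectral norm exceeds $C\sigma+s$ with probability at most $(m+n)e^{-s^2/C}$.*

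**Lemma 12 (Warren, 1968).** *Given $N\ge k$ real polynomials of degree at most $q$ in $k$ variables, their signs take at most $(4eqN/k)^k$ values in $\{-1,1\}^N$.*

The same bound holds for the indicators that the polynomials are negative. To see this, choose one point realizing each pattern, and add a sufficiently small positive constant to every polynomial. When $N<k$, there are at most $2^k$ patterns.
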